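# Lower Bounds of Arbitrary Precision for Boltzmann Machines in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Leisink and Kappen generate lower bounds of any order on the Boltzmann machine partition function, but give no rate of convergence, and their cost grows quickly with the order. We give bounds that converge geometrically whenever the eigenvalues of the weight matrix lie in an interval of length less than one, and we evaluate them without listing the expansion graphs. For $N$ neurons and thresholds of squared norm $O(\log N)$, a lower bound with relative error $\varepsilon$ is found deterministically in time $(N/\varepsilon)^{2^{O(\log^*(N/\varepsilon))}}$. This exponent grows more slowly than any fixed iterate of the logarithm. Nothing else is assumed about the weights, and for longer intervals the problem is NP-hard.

## 1 INTRODUCTION

A Boltzmann machine with symmetric weights $w$ and thresholds $\theta$ has partition function

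$$Z(w,\theta)=\sum_{s\in\{\pm1\}^N}e^{H(s)},\qquad H(s)=\tfrac12 s^Tws+\theta^Ts .$$

In (Leisink and Kappen, 2002) the exponential is bounded from below by a polynomial of odd order $n$, whose parameters are optimized analytically. The bounds improve with $n$ and reach any precision in the end. They are evaluated by summing over graphs with at most $n$ links, each of which is handled by variable elimination.

Three things make high precision expensive. Even for weak weights, the order has to be proportional to $N$ (see section 5). Variable elimination takes time $N^{\Omega(n)}$ on some of the graphs. Finally, there are $n^{\Theta(n)}$ graphs. If order $\log N$ were enough and each graph cost a single operation, the total would still be $N^{\Theta(\log\log N)}$. The aim of this article is to get past all three.

We call $\lambda_{\max}(w)-\lambda_{\min}(w)$ the *width* of $w$. Inputs are rational, $L\ge N$ is their length in bits, and $0<\varepsilon\le1/2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Iterated logarithms are defined by

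$$\ell_0(n)=\max(2,n),\qquad \ell_{r+1}(n)=\max\big(2,\lceil\log_2\ell_r(n)\rceil\big),$$

and $\log^*n$ is the least $r\ge1$ with $\ell_r(n)=2$.

**Theorem 1.** *Fix $\gamma<1$. There is a deterministic algorithm that, given $w$ of width at most $\gamma$, thresholds $\theta$ and $\varepsilon$, returns a number $\Lambda$ with*

$$\log Z-\varepsilon\le\Lambda\le\log Z$$

*in time $S^{2^{O(\log^*S)}}$, where $S=2^{|\theta|^2}L/\varepsilon$.*

Below width one, Glauber dynamics mixes rapidly (Eldan et al., 2022). This gives randomized estimates in polynomial time, but no guaranteed bounds. For every $\gamma>1$ the approximation problem is NP-hard (Galanis et al., 2024; see also Galanis et al., 2026).

The published deterministic schemes known to us need other assumptions:

- Patel and Regts (2017) assume bounded degree.
- Barvinok and Barvinok (2021) bound the sums $\sum_j|w_{ij}|$ and take quasi-polynomial time. Yin and Zhang (2026) reach polynomial time under conditions of this kind.
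- Yi (2026) needs only a one-sided spectral condition, but assumes $\theta=0$ and $|w_{ij}|=O(1/N)$.
- The algorithms for the SK model (Bencs et al., 2025; Harbuzova et al., 2026; Schmidhuber and Zlokapa, 2026) are correct with high probability over random weights.

Theorem 1 holds for every matrix of the given width, and $\sum_j|w_{ij}|$ may be of order $\sqrt N$.

In section 2 we define the bounds. Section 3 contains the main new step, an algorithm for averaging matrix products whose factors share random variables. It is applied to the Boltzmann machine in section 4, which completes the proof. In section 5 we compare with the polynomial bounds, and in section 6 we discuss other models and what remains open.

## 2 THE CLASS OF LOWER BOUNDS

We take $\theta=0$ until the end of section 4. Write $w=J+\mu I$ with $\|J\|\le\gamma/2$, and let $\langle\cdot\rangle$ be the uniform average over $s$. As in (Barvinok, 2016), we expand the logarithm:

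$$\Phi(z)=\big\langle e^{zs^TJs/2}\big\rangle,\qquad\log\Phi(z)=\sum_{n\ge1}a_nz^n. \tag{1}$$

The following estimate is proved in the appendix.

**Lemma 1.** *If $J$ is real symmetric and $\|J\|\le\gamma/2$, then $\Phi$ has no zero in $|z|<1/\gamma$, and $|a_n|\le N\gamma^n/2$.*

For $\gamma<1$ we define the bound of order $n$ as

$$\mathcal B_n=N\log2+\frac{\mu N}2+\sum_{k=1}^na_k-\frac{N\gamma^{n+1}}{2(1-\gamma)}. \tag{2}$$

Since $\mathcal B_{n+1}-\mathcal B_n=a_{n+1}+N\gamma^{n+1}/2$, lemma 1 gives

$$\log Z-\frac{N\gamma^{n+1}}{1-\gamma}\le\mathcal B_n\le\mathcal B_{n+1}\le\log Z. \tag{3}$$

The bounds therefore improve with the order, and order $O(\log(N/\varepsilon))$ is enough. What remains is to compute the coefficients.

**Theorem 2.** *Let $J$ be symmetric with $\|J\|\le1/2$. For every $r\ge0$, the coefficient $a_n$ can be computed deterministically within $\varepsilon$ in time*

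$$\big(\ell_r(n)^nL/\varepsilon\big)^{2^{O(r+1)}}.$$

*In particular, time $(2^nL/\varepsilon)^{2^{O(\log^*n)}}$ suffices.*

The norm condition is only a normalization, because $a_n$ is homogeneous in $J$.

## 3 AVERAGES OF MATRIX PRODUCTS

By *bits* we mean independent $\pm1$ variables with given rational means. Constants are included as bits with mean $\pm1$. A *program of length $k$* is a scalar function

$$f(\xi)=A_0D_1(\xi)A_1\cdots D_k(\xi)A_k. \tag{4}$$

Here the $A_t$ are rational matrices of norm at most one, $A_0$ is a row and $A_k$ is a column. Each $D_t$ is a diagonal matrix whose diagonal entries are bits. One bit may occur in any number of places. A product of programs is again a program.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $r\ge0$, the mean of a program of length $k$ and input length $L$ can be computed deterministically within $\varepsilon$ in time $S^{C^{r+1}}$, where $S=\ell_r(k)^kL/\varepsilon$.*

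We will cut the product into $B$ blocks and arrange that every bit is read by at most two of them. Such a product can be averaged by looking at only eight blocks at a time. This yields much shorter programs, to which the same procedure applies.

### Replacing an average by a list

Divide $M$ bits into groups $y_1,\dots,y_B$. Let $X_0(y)$ be a vector and $T_1(y),\dots,T_B(y)$ be matrices, all of norm at most one. Assume that $T_b$ does not depend on $y_1,\dots,y_{b-1}$, and put $X_b=T_b\cdots T_1X_0$.

An *overlap at stage $b$* is a number $\mathbb E[X_b(y)^TX_b(y')]$ in which

- $y_{<b}$ and $y'_{<b}$ are frozen at prescribed values;
- some bits of $y_b$ and $y_b'$ are frozen, and the others are drawn independently;
- $y_{>b}=y'_{>b}$ is drawn once.

**Lemma 2.** *The vector $\mathbb EX_B$ can be computed within $\delta$ from $\mathrm{poly}(B,M,1/\delta)$ values of $X_B$ and as many overlaps, each overlap known within $\eta=\delta^2/(8B^2(M+1))$. The remaining work is polynomial.*

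The proof combines the method of conditional expectations with the greedy selection used in herding (Chen et al., 2010). Greedy compression of this type was applied to deterministic counting in (Yin and Zhang, 2026).

*Proof.* For functions of $y_{>b}$ we use the inner product $(V,V')=\mathbb E\,V^TV'$ and its norm $\|\cdot\|_2$. The partial averages $\Psi_b=\mathbb E_{y_{\le b}}X_b$ obey $\Psi_b=\mathbb E_{y_b}T_b\Psi_{b-1}$, and this linear map does not increase the norm.

Let $R=\lceil8B^2/\delta^2\rceil$. At stage $b$ we construct a list $u^1,\dots,u^R$ of values of $y_{\le b}$ such that $R^{-1}\sum_jX_b(u^j,\cdot)$ is within $b\delta/B$ of $\Psi_b$. Stage zero is trivial, and stage $B$ gives the result.

Let $u$ be a uniformly chosen entry of the previous list, extended by a random $y_b$. Put $V(u)=X_b(u,\cdot)$ and $\bar V=\mathbb E_uV(u)$. Then $\bar V$ is within $(b-1)\delta/B$ of $\Psi_b$.

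Suppose $j$ new entries have been chosen, and let $U=\sum_{i\le j}(V(u^i)-\bar V)$. The mean of $(U,V(u))$ is $(U,\bar V)$. We fix the old entry and then the bits of $y_b$ one by one, always taking the choice with the least estimated conditional mean of $(U,V(u))$. These conditional means are combinations of overlaps with total absolute weight at most $2j$. Each choice therefore raises the true conditional mean by at most $4j\eta$, and we end with

$$(U,V(u^{j+1})-\bar V)\le4(M+1)j\eta .$$

Hence $\|U\|_2^2$ grows by at most $8(M+1)j\eta+4$. After $R$ steps,

$$\|U/R\|_2^2\le4(M+1)\eta+4/R\le\delta^2/B^2.\qquad\square$$

### Bits with two readers

Let $F_1,\dots,F_B$ be matrix functions of $M$ bits, with dimensions at most $W$ and norms at most one, whose product is a scalar. A *local mean* is the mean of a product of at most eight entries of the $F_b$. In each of these entries, bits may be frozen or replaced by copies, and different entries may share a copy.

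**Lemma 3.** *Suppose every bit is read by at most two of the $F_b$. Then $\mathbb E[F_1\cdots F_B]$ can be computed within $\delta$ from polynomially many values of the $F_b$ and polynomially many local means, each known to inverse polynomial accuracy. The polynomials are in $B,M,W,1/\delta$ and have absolute degree. The remaining work is polynomial.*

*Proof.* We apply lemma 2 twice. First take $X_0=1$ and $T_b=F_b^T$, and let $y_b$ consist of the bits whose last reader is $F_b$. With primes denoting evaluation at $y'$, an overlap at stage $b$ is

$$\mathbb E\big[F_1\cdots F_b(F_1'\cdots F_b')^T\big]=\mathbb E[G_1\cdots G_{b-1}h], \tag{5}$$

where $G_a=F_a\otimes F_a'$ and $h$ is the matrix $F_bF_b'^T$ written as a column. Note that $|h|\le W$.

No two of $G_1,\dots,G_{b-1}$ have a free bit in common. Indeed, a bit read by two blocks before $b$ has no third reader. It thus belongs to $y_{<b}$ and is frozen in both copies.

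To compute (5) we use lemma 2 again, now with $X_0=h/W$. For $a<b$ we take $T_a=G_a^T\otimes I$, and group $a$ consists of the free bits of $G_a$. These groups are disjoint, so the hypothesis on $T_a$ holds, and

$$X_a=(G_1\cdots G_a)^T\otimes h/W.$$

The last group holds all other bits, and $T_b$ is the linear map $v\otimes v'\mapsto v^Tv'/W$. Its norm is at most one, since $h$ has at most $W^2$ entries. Then $W^2\,\mathbb EX_b$ equals (5).

In an overlap at stage $a<b$ of this second run, $G_1\cdots G_{a-1}$ is frozen in both copies. It gives two known rows $g,\tilde g$ of norm at most one. With tildes marking the second copy, the overlap is

$$W^{-2}\,\mathbb E\big[(gG_a)(\tilde g\tilde G_a)^T\;h^T\tilde h\big].$$

Each of $G_a,\tilde G_a,h,\tilde h$ is quadratic in the entries of the blocks. This is therefore a combination of $W^{O(1)}$ local means, with coefficients bounded by one. At stage $b$ only $h$ and $\tilde h$ are not frozen, and the same conclusion holds. $\square$

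### Sharing a bit in pairs

In a general program all blocks may read the same bit $\xi$. Let $m$ be its mean. We imitate it with unbiased bits $\sigma_{ab}$, $1\le a<b\le B$, where $\sigma_{ab}$ is known only to blocks $a$ and $b$. Define

$$Y_b=m+\sum_{c>b}\sigma_{bc}+\Big(\sum_{a<b}\sigma_{ab}\Big)\Big(1-m^2-2m\sum_{c>b}\sigma_{bc}-2\sum_{b<c<c'}\sigma_{bc}\sigma_{bc'}\Big). \tag{6}$$

This polynomial has degree at most three. Its number of monomials and the sum of its absolute coefficients are both at most $B+(B-1)B^2\le B^3$.

**Lemma 4.** *For every set $\mathcal A\subseteq\{1,\dots,B\}$ we have $\mathbb E\prod_{b\in\mathcal A}Y_b=\mathbb E\,\xi^{|\mathcal A|}$.*

*Proof.* Expand the product and regard $\sigma_{ab}$ as a link. A term survives only if each of its links is picked by both ends. Every node picks at most one link to a smaller node. The surviving terms are thus forests on $\mathcal A$ whose labels increase away from the roots. A root has weight $m$ or $1$ for zero or one child. Any other node has weight $1-m^2$, $-2m$ or $-2$ for zero, one or two children.

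We count these forests by exponential generating functions, as in (Bergeron et al., 1992). Let $y(x)$ count the subtrees headed by a node that is not a root, and let $T(x)$ count whole trees. Removing the smallest label gives

$$y'=1-m^2-2my-y^2,\qquad T'=m+y,\qquad y(0)=T(0)=0 .$$

So $T''=1-T'^2$ and $T'(0)=m$, whence $T=\log(\cosh x+m\sinh x)$. The forests are counted by $e^T=\mathbb Ee^{x\xi}$. $\square$

### Proof of theorem 3

A program of bounded length can be averaged exactly in polynomial time by expanding it. We may therefore assume that $k$ exceeds a constant $B_0$, to be fixed below.

*Cutting into blocks.* For $2\le B\le k$, write $f=F_1\cdots F_B$, where $F_b$ contains $k_b\le\lceil k/B\rceil$ of the diagonal matrices. Let $\hat F_b$ be the multilinear polynomial that agrees with $F_b$ on sign vectors. It has degree at most $k_b$. Hence

$$q(\rho)=\mathbb E\big[\hat F_1(\rho\xi)\cdots\hat F_B(\rho\xi)\big]$$

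is a polynomial of degree at most $k$, and $q(1)=\mathbb Ef$. We recover $q(1)$ by Lagrange interpolation from the points $\rho=j/(kB^3)$, $0\le j\le k$. This multiplies errors by at most

$$\sum_{j=0}^k\frac{(kB^3)^k}{j!\,(k-j)!}\le(2eB^3)^k. \tag{7}$$

It remains to compute $q(\rho)$ for $0\le\rho\le B^{-3}$.

*Passing to two readers.* Take an independent system (6) for each bit $\xi_i$, and let $Y^b=(Y_{b,i})_i$. By multilinearity and lemma 4,

$$q(\rho)=\mathbb E\big[\hat F_1(\rho Y^1)\cdots\hat F_B(\rho Y^B)\big]. \tag{8}$$

After padding with equal weights on $+1$ and $-1$, each $\rho Y_{b,i}$ is a convex combination of at most $B^3+2$ signed monomials. We select one of them by a binary decision tree of depth $d=\lceil\log_2(B^3+2)\rceil$, with a new, suitably biased bit at every node. Call the selected value $x_{b,i}$.

Given all $\sigma$'s, the $x_{b,i}$ are independent signs with means $\rho Y_{b,i}$. Therefore

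$$q(\rho)=\mathbb E\big[F_1(x^1)\cdots F_B(x^B)\big]. \tag{9}$$

The factors have norm at most one, and every underlying bit has at most two readers. So lemma 3 applies.

*The local means are short programs.* Expanding the decision tree writes $x_{b,i}$ as $2^{-d}$ times a sum of $4^d$ signed products of $d+3$ bits. Let $E$ be a stack of $4^d$ identity matrices divided by $2^d$, so that $\|E\|=1$. Then every diagonal factor can be written as

$$D_t(x^b)=2^d\,E^TD^{(0)}D^{(1)}\cdots D^{(d+3)}E,$$

where $D^{(0)}$ is a constant diagonal sign matrix and the other $D^{(j)}$ are diagonal matrices of bits. A local mean is thus a known factor, at most $2^{16dk/B}$, times the mean of a program of length

$$k'\le16(d+3)k/B. \tag{10}$$

Altogether, we have reduced $f$ to programs of length $k'$. Their number, their input lengths, the inverse accuracy required and the remaining work are all $(B^kL/\varepsilon)^{O(1)}$.

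*The case $r=0$.* Take $B=k$. Each block is now affine, so $\hat F_b=F_b$, and we apply lemma 3 directly to (8). No decision trees are needed. Since $Y^b$ has degree three, the same stacking writes each local mean as $k^{O(1)}$ times the mean of a program of length at most $24$. These are computed exactly. The total time is $(k^kL/\varepsilon)^{O(1)}$.

*The case $r\ge1$.* Choose $B_0$ such that $16(d+3)\le B$ for all $B\ge B_0$, and take $B=\max(B_0,\ell_r(k))$. Then $k'\le k$ and $B^k\le S^{O(1)}$. Moreover $\ell_{r-1}(k')\le2^{\ell_r(k)}\le2^B$, so (10) gives

$$\ell_{r-1}(k')^{k'}\le2^{16(d+3)k}=B^{O(k)}\le S^{O(1)}.$$

Hence there is an absolute constant $c$ such that we make at most $S^c$ calls to the algorithm for $r-1$, each with size parameter at most $S^c$, and do at most $S^c$ other work. By induction the time is at most $2S^cS^{cC^r}$. This is below $S^{C^{r+1}}$ if $C$ is large enough. $\square$

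## 4 BOLTZMANN MACHINES

We now express $a_n$ by only $2^{O(n)}$ averaged traces. The neurons are first replaced by a gas of cycles, in the spirit of (Brydges et al., 1982). The logarithm is then expanded in layers, as in (Cartier and Foata, 1969). Reading a tree of cycles as a single trace is an idea from the loop vertex expansion (Rivasseau, 2007).

### A gas of cycles

Let $A$ be a matrix indexed by a finite set $V$. A directed cycle $C=(v_1,\dots,v_p)$ on $p\ge1$ distinct vertices gets the weight

$$\omega(C)=\tfrac12z^pA_{v_1v_2}\cdots A_{v_pv_1}.$$

A *family* $\Gamma$ is a set of disjoint cycles, and $\omega(\Gamma)$ is the product of their weights. We put $\Xi_A(z)=\sum_\Gamma\omega(\Gamma)$.

The connection with neurons comes from the product formula

$$\cosh x=\prod_{j\ge1}\big(1+\tfrac12c_jx^2\big),\qquad c_j=\frac8{\pi^2(2j-1)^2},\qquad\sum_jc_j=1. \tag{11}$$

Let $\mathcal GP=\exp(\frac z2\sum_{i,i'}J_{ii'}\partial_i\partial_{i'})P\,|_{x=0}$ be the formal Gaussian average with covariance $zJ$. Then $\Phi=\mathcal G\prod_i\cosh x_i$. Keeping $K$ factors of (11) for each neuron gives a series $\Phi_K$, which tends to $\Phi$ coefficient by coefficient.

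Index these factors by $v=(i,j)$. For a set $U$ of them, Wick's rule gives

$$\mathcal G\prod_{v\in U}\tfrac12x_{i(v)}^2=z^{|U|}\sum_{\pi}2^{-\mathrm{cycles}(\pi)}\prod_{v\in U}J_{i(v)\,i(\pi v)},$$

where $\pi$ runs over the permutations of $U$. It follows that

$$\Phi_K(z)=\Xi_{A_K}(8z/\pi^2),\qquad A_K=J\otimes\alpha\alpha^T,\qquad\alpha=\big(1,\tfrac13,\dots,\tfrac1{2K-1}\big)^T. \tag{12}$$

The matrix $A_K$ is rational and has rank at most $N$. If $\|J\|\le1/2$, its norm is at most $\pi^2/16<1$.

### From cycles to traces

**Lemma 5.** *The coefficient of $z^n$ in $\log\Xi_A$ is a linear combination of $2^{O(n)}$ terms*

$$\mathbb E\operatorname{tr}(D_1AD_2A\cdots D_nA), \tag{13}$$

*with rational coefficients of size $2^{O(n)}$. Each $D_t$ is a product of matrices $\operatorname{diag}(\xi_v)_{v\in V}$, with at most $4n$ such factors in total, and each vector $(\xi_v)$ consists of bits with a common mean. The coefficients, the means and the placement of the vectors do not depend on $A$ or $V$. They can be generated in time $2^{O(n)}$.*

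*Proof.* *Layers.* For $U\subseteq V$, let $Q(U)$ be the total weight of the families avoiding $U$, divided by $\Xi_A$. We identify cycles and families with their vertex sets in the argument of $Q$. Differentiation gives the first identity below, and inclusion-exclusion gives the second:

$$z\frac{d}{dz}\log\Xi_A=\sum_C|C|\,\omega(C)Q(C),\qquad Q(U)=1+\sum_\Gamma(-1)^{|\Gamma|}\omega(\Gamma)Q(\Gamma).$$

The last sum runs over nonempty families all of whose cycles meet $U$, and $|\Gamma|$ is the number of cycles. By iteration, $n$ times the desired coefficient is a signed sum over sequences of nonempty families $\Gamma_0,\Gamma_1,\dots$ of total length $n$. Here $\Gamma_0$ is one cycle with a chosen first vertex, and every cycle of $\Gamma_{j+1}$ meets $\Gamma_j$.

To choose a first vertex in the other cycles, we use

$$\mathbf 1[C\text{ meets }U]=\sum_{v\in C\cap U}\ \sum_{O\subseteq C\setminus U}\int_0^1u^{|C|-1-|O|}(1-u)^{|O|}\,du. \tag{14}$$

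This holds because the inner sum equals $1/|C\cap U|$. Each integral is a rational number in $(0,1]$. We call $v$ the first vertex of $C$, and the vertices in $O$ *marked*.

*Shapes.* Erasing the names of the vertices leaves a *shape*. It has $n$ positions, arranged in cycles with a first position, and some positions are marked. Every cycle outside layer zero hangs from a position of the previous layer. At most one cycle hangs from each position, because the cycles in a layer are disjoint.

Link each position to the next one in its cycle, unless it is the last, and to the first position of the cycle hanging from it. This encodes an unmarked shape as a binary tree. There are thus at most $4^n\cdot2^n$ shapes.

Each shape carries a rational coefficient of size at most one. Its terms are the labellings of its positions by $V$ such that

1. the first position of a hanging cycle has the label of the position from which it hangs;
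2. for each $j$, the labels are distinct on the set $P_j$ formed by layer $j$ and the marked positions of layer $j+1$.

A labelling contributes the product of the entries of $A$ along all cycles.

*Tours.* To tour a cycle, visit its positions in order. At each one, first tour the cycle hanging there, if there is one, and then step to the cyclically next position. Touring layer zero takes $n$ steps, one from each position. Let $v_t$ be the label of the position from which step $t$ is taken.

Labellings that satisfy condition 1 correspond exactly to closed walks $v_1,\dots,v_n,v_{n+1}=v_1$ in which the tour of each hanging cycle ends where it began. The weight of such a walk is $\prod_tA_{v_tv_{t+1}}$.

*Constraints.* Condition 1 has become a set of fewer than $n$ equalities $v_t=v_{t'}$. Each is imposed by a factor $\mathbb E\,\xi_{v_t}\xi_{v_{t'}}$, with a new vector of unbiased bits.

For condition 2, let $p=|P_j|$ and take a new vector of bits with mean $m$. Then $\phi(m)=\mathbb E\prod_{t\in P_j}\xi_{v_t}$ is $m$ raised to the number of labels that occur an odd number of times. This exponent is at most $p$, with equality precisely when the labels are distinct. Therefore

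$$\mathbf 1[\text{labels distinct on }P_j]=\frac{p^p}{p!}\sum_{i=0}^p(-1)^{p-i}\binom pi\phi(i/p).$$

There are $p+1\le2^p$ terms, of total absolute weight at most $(2e)^p$. Since $\sum_j|P_j|\le2n$, the constraints produce $2^{O(n)}$ terms with at most $4n$ bit factors each. The labels now run freely, and summing over them gives (13). $\square$

### Proof of theorem 2

For $K'>K$, pad $A_K$ with zeros, which does not change $\Xi_{A_K}$. The difference $A_{K'}-A_K$ has rank at most $2N$ and norm $O(K^{-1/2})$. Replacing the factors in (13) one at a time thus changes each trace by $O(nNK^{-1/2})$. Letting $K'\to\infty$, lemma 5 and (12) give

$$\Big|a_n-(8/\pi^2)^n[z^n]\log\Xi_{A_K}\Big|\le2^{O(n)}NK^{-1/2}.$$

We choose $K=2^{O(n)}N^2/\varepsilon^2$ so that this is at most $\varepsilon/2$.

Each trace is a sum of $NK$ programs of length at most $4n$. The number of programs, their input lengths and the inverse accuracy required are all $(2^nL/\varepsilon)^{O(1)}$. Since $\ell_r(4n)\le4\ell_r(n)\le\ell_r(n)^3$, theorem 3 gives the stated time. $\square$

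### Proof of theorem 1

It is enough to estimate $\log Z$ within $\varepsilon/2$ and subtract $\varepsilon/2$. We may take $\gamma$ rational.

*Zero thresholds.* In polynomial time, find a rational $\mu$ within $(1-\gamma)/4$ of the midpoint of the spectrum. Then (3) holds with $(1+\gamma)/2$ in place of $\gamma$. Take $n=O(\log(N/\varepsilon))$ and evaluate (2) by theorem 2.

*General thresholds.* Write $\theta=\Theta u$ with $|u|\le1$ and $\Theta\le|\theta|+1$ a positive integer. Put $\tau=(1-\gamma)/2$ and

$$G(x)=\frac{Z(w+x\tau uu^T,0)}{Z(w,0)}=\sum_{j\ge0}g_jx^j,\qquad g_j=\frac{\tau^j\langle(u^Ts)^{2j}\rangle_w}{2^jj!}\ge0,$$

where $\langle\cdot\rangle_w$ is the average in the machine without thresholds.

We first show that $G(1)\le\sqrt2$. For $0\preceq\Sigma\prec I$, Gaussian integration gives

$$\big\langle e^{s^T\Sigma s/2}\big\rangle=\det(I-\Sigma)^{-1/2}\;\mathbb E\prod_ie^{-x_i^2/2}\cosh x_i ,$$

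where $x$ is a centred Gaussian with covariance $(I-\Sigma)^{-1}-I$. The integrand is even and log-concave. By Anderson's inequality (Anderson, 1955), the mean of such a function does not increase when the covariance increases in the semidefinite order. Taking $\Sigma=w-\lambda_{\min}(w)I$ and comparing with $\Sigma+\tau uu^T$, we obtain

$$G(1)\le\big(1-\tau u^T(I-\Sigma)^{-1}u\big)^{-1/2}\le\sqrt2 .$$

Consequently $|G|\le\sqrt2$ on the unit disc.

By the symmetry $s\to-s$,

$$\frac{Z(w,\theta)}{Z(w,0)}=\langle\cosh\theta^Ts\rangle_w=\sum_jg_j\frac{\kappa^j}{(2j-1)!!},\qquad\kappa=\Theta^2/\tau. \tag{15}$$

This ratio is at least one, so an additive estimate suffices. Since $(2j-1)!!\ge j!$, the terms beyond $j=p$ sum to at most $\sqrt2\,2^{-p}e^{2\kappa}$. We therefore need $g_0,\dots,g_p$ for some $p=O(\Theta^2+\log(1/\varepsilon))$, each within a small multiple of $\varepsilon e^{-\kappa}$.

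Interpolate $G$ at $q+1$ equally spaced points of $[0,1/8]$, using values known within $\eta$. On the circle $|x|=1/8$, Hermite's remainder formula with the unit circle as contour bounds the interpolation error by $(2/7)^q$. Lagrange's formula bounds the effect of the inexact values by $(4e)^q\eta$. By Cauchy's estimate we obtain $g_j$ within

$$8^j\big((2/7)^q+(4e)^q\eta\big).$$

So $q=O(\Theta^2+\log(1/\varepsilon))$ and $\eta=2^{-O(q)}$ are enough. Each value of $G$ is a ratio of partition functions with zero thresholds and width at most $(1+\gamma)/2$. As $1/\eta\le S^{O(1)}$, the first case gives the stated time. $\square$

## 5 COMPARISON WITH THE POLYNOMIAL BOUNDS

Let $\theta=0$, and let $w$ have zero diagonal and width at most $\gamma<1$. The mean field distribution is then uniform. The bound of order $n$ in (Leisink and Kappen, 2002) has the form $2^N\langle P(H)\rangle$, with $P\le\exp$ a polynomial of degree $n$. No choice of its parameters can give a rate like (3).

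**Proposition.** *For odd $n\le N/8$, every such polynomial satisfies $\langle P(H)\rangle\le\exp(\gamma\sqrt{8nN})$.*

*Proof.* The law of $H$ has a Gauss quadrature rule with positive weights and at most $(n+1)/2$ nodes that is exact up to degree $n$. If $x^*$ is its largest node, then $\langle P(H)\rangle\le e^{x^*}$.

Let $f$ be the Lagrange polynomial of that node, evaluated at $H$ and scaled so that $\langle f^2\rangle=1$. By exactness, $x^*=\langle Hf^2\rangle$. Since $f$ has degree at most $n$ in $s$, the logarithmic Sobolev inequality on the cube (Gross, 1975) gives $\langle f^2\log f^2\rangle\le2n$.

For $0<\gamma t\le1/2$, the Gibbs variational inequality, lemma 1 and $\langle H\rangle=0$ now yield

$$tx^*\le2n+\log\langle e^{tH}\rangle\le2n+N\gamma^2t^2 .$$

Take $\gamma t=\sqrt{2n/N}$. $\square$

Whenever $\log Z-N\log2$ is proportional to $N$, the polynomial bounds thus need an order proportional to $N$ to come within a constant factor of $Z$. This happens already for $N/2$ separate pairs with weight $\gamma/2$. The bounds (2) need order $O(\log N)$.

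The effect of the recursion in section 3 is seen by keeping $r$ fixed in the proof of theorem 1.

| Choice of $r$ | Running time |
|---|---|
| $0$ | $S^{O(\log\log S)}$ |
| $1$ | $S^{O(\log\log\log S)}$ |
| $2$ | $S^{O(\log\log\log\log S)}$ |
| $\log^*S$ | $S^{2^{O(\log^*S)}}$ |

The first line is comparable to the number of expansion graphs. The later lines are asymptotically faster than listing those graphs. The constants in the exponents are large, however, and we make no claim about speed on small networks.

## 6 APPLICABILITY TO OTHER MODELS

Section 3 uses nothing about Boltzmann machines. It applies to any quantity that can be expanded in short programs. An example is the mean covariance $\mathbb E(I-A-tD(\xi))^{-1}$ of a Gaussian model with a random diagonal, where $\|A\|+|t|$ is at most a constant below one. Lemma 5 does not depend on the particular factor $\frac12$ per cycle either. With the factor one, it gives the Taylor coefficients of $\log\operatorname{per}(I+zA)$ for $\|A\|\le1$ in the time of theorem 2.

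For a machine of larger width, the inequalities $Z(w,\theta)\ge Z(w,0)$ and $\langle e^H\rangle\ge\langle e^{\beta H}\rangle^{1/\beta}$, $0<\beta\le1$, still turn (2) into a valid lower bound. It then carries no guarantee of precision.

Two questions remain open. Our running time is not polynomial, because each of the $\log^*$ rounds multiplies the exponent by a constant. It is also exponential in $|\theta|^2$, so thresholds of order one on all neurons are not handled efficiently.

## APPENDIX

Here we prove lemma 1. The factors of (11) are added one at a time as differential operators, in the manner of (Lieb and Sokal, 1981).

For a finite product $P(x)=\prod_v(1+\frac12c_vx_{i(v)}^2)$ with $c_v>0$, let $C_P=\sum_vc_ve_{i(v)}e_{i(v)}^T$. We claim that for every complex symmetric $M$ with $\operatorname{Re}M\succ C_P$,

$$I_P(M)=\int_{\mathbb R^N}Pe^{-x^TMx/2}dx\ne0,$$

and that all ratios $g_l=I_P(M)^{-1}\int x_l^2Pe^{-x^TMx/2}dx$ have nonnegative real part.

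For $P=1$ the integral is Gaussian and nonzero, and $g_l=(M^{-1})_{ll}$. With $v=M^{-1}e_l$ we have $\operatorname{Re}g_l=v^*(\operatorname{Re}M)v>0$.

Now add a factor $1+\frac12cx_i^2$, and let $\operatorname{Re}M\succ C_P+ce_ie_i^T$. The claim for $P$ applies to $M-te_ie_i^T$ throughout the half-plane $\operatorname{Re}t<c$. There $g_l(t)$ is holomorphic with nonnegative real part, so the Schwarz–Pick lemma gives

$$c\,|g_l'(0)|\le\operatorname{Re}g_l(0).$$

The new factor acts on the integrals as $1+c\,\partial_t$ at $t=0$. It multiplies $I_P(M)$ by $1+cg_i(0)/2$, a number of modulus at least one. It changes $g_l(0)$ into

$$g_l(0)+\frac{c\,g_l'(0)}{1+cg_i(0)/2},$$

whose real part is again nonnegative. This proves the claim.

For $|z|<1/\gamma$, take $M=(I/2+zJ)^{-1}$. The eigenvalues of $I/2+zJ$ lie in the disc $|\zeta-\frac12|<\frac12$, on which $\operatorname{Re}(1/\zeta)>1$. Since $J$ has a real orthonormal eigenbasis, $\operatorname{Re}M\succ I$. By $\sum_jc_j=1$, the claim therefore applies to all partial products $P$ of $\prod_i\cosh x_i$.

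By dominated convergence, the integrals $I_P(M)$ tend locally uniformly in $z$ to

$$\int\prod_i\cosh x_i\;e^{-x^TMx/2}dx=I_1(M)\,e^{N/4}\,\Phi(z).$$

The limit is nonzero at $z=0$, so by Hurwitz's theorem it has no zero in the disc.

Finally, $|\Phi(z)|\le e^{|z|\|J\|N/2}\le e^{N/4}$ on this disc. The function $N/4-\log\Phi$ thus has nonnegative real part there and equals $N/4$ at the origin. Carathéodory's coefficient inequality gives $|a_n|\gamma^{-n}\le N/2$. $\square$
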